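# On the Minimax Regret of Online Power Allocation for Multi-Carrier MIMO Ad Hoc Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For multi-carrier MIMO (MC-MIMO) ad hoc networks, Liu, Hou, Shi, and Sherali proposed an online adaptive algorithm (OAA) that converges to the off-line dual solution without channel distribution information (CDI). We determine how much weighted sum rate an online algorithm must lose over $T$ slots. We assume that fading is i.i.d. across slots, the current channel is known, and computation is unrestricted.

Let $C$ be the number of antennas per node times the total link weight. Consider all fading laws whose normalized optimal dual variables are at least a fixed $\kappa\in(0,1)$. We show that lack of CDI costs $(\frac12+o(1))(1-\kappa)C\ln T$ in the minimax sense. Enforcing the energy budgets on every sample path costs the same amount, and the two costs add. The upper bounds allow arbitrary interference and need no smoothness of the fading law. Under sample-path budgets, we also give a one-link example on which OAA loses $\Omega(T^{1/3})$ for every deterministic non-increasing step size sequence. A simple modification of OAA reduces the loss to $O(\ln T)$.

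**Categories and Subject Descriptors:** C.2.1 [Computer-Communication Networks]: Wireless communications; G.1.6 [Optimization]: Stochastic programming

**General Terms:** Algorithms, Theory

**Keywords:** MIMO, Multi-Carrier Systems, Online Power Allocation, Regret

## 1. INTRODUCTION

A transmitter in a fading network gains rate by saving energy for good channel states. In an MC-MIMO ad hoc network, this decision is coupled across antennas, subcarriers, and interfering links. Liu et al. [14] studied the resulting maximum weighted sum rate (MWSR) problem in the dual domain, where each link has a price for power. Their off-line algorithm computes the prices from CDI. Their OAA learns the prices from observed channels and converges to the same solution.

Convergence does not tell us how much rate is lost on the way. It also does not ensure that a node stays within its energy budget during a session of finite length. We therefore study the *regret*, which is the total shortfall over $T$ slots relative to the off-line optimum. Three difficulties arise:

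- **Non-convexity:** The optimal schedule can jump when a price changes slightly, so accurate prices need not give accurate power consumption.
- **Unknown Fading:** The fading law may have atoms, and the dual function may be non-smooth. Existing logarithmic bounds for online allocation rely on regularity assumptions (see Section 5).
- **Finite Energy:** Consumption naturally fluctuates by about $\sqrt T$. These fluctuations must be corrected at a much smaller cost.

### 1.1 Summary of Main Results

All results assume i.i.d. slots and knowledge of the current channel. Our algorithms solve their non-convex subproblems exactly, and we make no claim about running time.

- We find the leading term of the minimax regret, including its constant, for fading laws with normalized prices at least $\kappa$. We do so with and without CDI, and for average and hard (sample-path) budgets. The constant is attained without interference, so interference does not increase it. Under hard budgets, lack of CDI doubles it.
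- Under hard budgets, regret $\Omega(\ln T)$ is unavoidable in every zero-mean Gaussian network with nonzero direct channels, even with CDI.
- Under a hard budget, OAA with deterministic non-increasing steps has regret $\Omega(T^{1/3})$ on a single on–off link. Adding a stage of local power corrections gives regret $O(\ln T)$ on the whole class above.

### 1.2 Paper Organization

Section 2 gives the model and the main theorem. Section 3 proves the lower bounds, and Section 4 presents the matching algorithm. Section 5 discusses related work, and Section 6 concludes.

## 2. NETWORK MODEL AND PROBLEM FORMULATION

Matrices and vectors are in boldface, $\dagger$ is the conjugate transpose, and rates are in nats/s/Hz. We write $\psi(y)=y-\ln(1+y)\ge0$ and use the elementary bounds
$$\psi(y)\le\min\{y^2,\ \tfrac12y^2+|y|^3\}\quad(|y|\le\tfrac12),\qquad \psi(y)\ge\tfrac14y^2\quad(-1<y\le1).$$

As in [14], there are $K$ links, $M$ subcarriers, and $N$ antennas per node. Link $k$ has weight $w_k>0$. Put
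$$c_k=Nw_k,\qquad C=\sum_kc_k .$$
The matrix $\mathbf H_{ik}^{(m)}$ is the channel from transmitter $i$ to receiver $k$ on subcarrier $m$, with the SNR or INR absorbed into it. The collection of these matrices is $\mathbf H$.

An *action* $a=(\mathbf Q,\mathbf p)$ consists of covariances $\mathbf Q_k^{(m)}\succeq0$ and energies $p_k\ge\sum_m\mathrm{Tr}\,\mathbf Q_k^{(m)}$. Any excess energy is discarded. The weighted sum rate is
$$f(\mathbf H,a)=\frac1M\sum_{m,k}w_k\ln\det\Big(\mathbf I+\mathbf H_{kk}^{(m)}\mathbf Q_k^{(m)}\mathbf H_{kk}^{(m)\dagger}(\mathbf R_k^{(m)})^{-1}\Big),$$
where $\mathbf R_k^{(m)}=\mathbf I+\sum_{i\ne k}\mathbf H_{ik}^{(m)}\mathbf Q_i^{(m)}\mathbf H_{ik}^{(m)\dagger}$. A *rule* is a possibly randomized map from $\mathbf H$ to actions. The MWSR problem maximizes $\mathbb Ef$ over rules with $\mathbb E\mathbf p\le\mathbf 1$.

For prices $\mathbf u>\mathbf 0$, define
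$$\varphi(\mathbf H,\mathbf u)=\max_a\{f(\mathbf H,a)-\langle\mathbf u,\mathbf p\rangle\},\qquad \Theta(\mathbf u)=\mathbb E\varphi(\mathbf H,\mathbf u)+\langle\mathbf u,\mathbf 1\rangle .$$
The *loss* of an action at these prices is
$$\ell_{\mathbf u}(\mathbf H,a)=\varphi(\mathbf H,\mathbf u)-f(\mathbf H,a)+\langle\mathbf u,\mathbf p\rangle\ge0 .$$

For $\mathbf s>\mathbf 0$, let $\mathbf sa$ be the action in which the covariances and energy of link $k$ are multiplied by $s_k$. Let $\Psi(\mathbf s)=\sum_kc_k\psi(s_k-1)$. The following lemma shows that the cost of rescaling separates across links, whatever the interference.

**Lemma 1.** *Fix $\mathbf H$ and $\mathbf u>\mathbf 0$.*

*(a) For $\mathbf s\in(0,\frac32]^K$ and $0<\epsilon\le\frac12$,*
$$\ell_{\mathbf u}(\mathbf sa)\le(1+1/\epsilon)\,\ell_{\mathbf u}(a)+(1+4\epsilon)\Psi(\mathbf s).$$
*In particular, $\ell_{\mathbf u}(\mathbf sa)\le\Psi(\mathbf s)$ if $\ell_{\mathbf u}(a)=0$.*

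*(b) $\ell_{\mathbf u}(a)\ge\sum_kc_k\,\psi\big((u_kp_k/c_k-1)_+\big)$. In particular, $p_k\le c_k/u_k$ if $\ell_{\mathbf u}(a)=0$.*

*Proof.* We first show that $g(\mathbf s)=f(\mathbf H,\mathbf sa)-\sum_kc_k\ln s_k$ is convex and non-increasing in each coordinate. Fix a link and a subcarrier, and put $\mathbf V=\mathbf H_{kk}\mathbf Q_k^{1/2}$. The rate minus $N\ln s_k$ equals
$$\ln\det\big(s_k^{-1}\mathbf I+\mathbf V^\dagger\mathbf R_k(\mathbf s)^{-1}\mathbf V\big)=\ln\det(\mathbf J^\dagger\mathbf X^{-1}\mathbf J),$$
where $\mathbf J$ stacks $\mathbf I$ above $\mathbf V$, and $\mathbf X=\mathrm{diag}(s_k\mathbf I,\mathbf R_k(\mathbf s))$. By the Gauss–Markov theorem, this is
$$\max_{\mathbf W^\dagger\mathbf J=\mathbf I}\ -\ln\det(\mathbf W^\dagger\mathbf X\mathbf W).$$
Since $\mathbf X$ is affine and non-decreasing in $\mathbf s$, the claim follows.

(a) The function $h(\mathbf s)=\ell_{\mathbf u}(\mathbf sa)-\Psi(\mathbf s)$ is an affine function minus $g$, so it is concave. Let $\mathbf s'=\mathbf 1-\epsilon(\mathbf s-\mathbf 1)$. Then
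$$(1+\epsilon)\ell_{\mathbf u}(a)=(1+\epsilon)h(\mathbf 1)\ge\epsilon h(\mathbf s)+h(\mathbf s')\ge\epsilon h(\mathbf s)-\Psi(\mathbf s').$$
Now use $\Psi(\mathbf s')\le4\epsilon^2\Psi(\mathbf s)$. For the special case, let $\epsilon\to0$.

(b) Take $s_k=\min\{1,c_k/(u_kp_k)\}$. Since $g(\mathbf s)\ge g(\mathbf 1)$,
$$0\le\ell_{\mathbf u}(\mathbf sa)\le\ell_{\mathbf u}(a)-\sum_k\big[c_k\ln s_k+u_kp_k(1-s_k)\big],$$
which is the stated bound. □

Call a fading law *admissible* if $\mathbb E\ln(1+\|\mathbf H\|)<\infty$ and every link has a nonzero direct channel with positive probability. For such a law, $\Theta$ is finite and convex. It tends to infinity as $\|\mathbf u\|\to\infty$. It also does so as any $u_k\to0$, because link $k$ may transmit alone. Hence it has a minimizer $\mathbf u^*>\mathbf 0$. Write $\Theta^*=\Theta(\mathbf u^*)$ and $\ell=\ell_{\mathbf u^*}$.

By Danskin's theorem, $-\partial_{\mathbf u}\varphi$ is the convex hull of the energy vectors of the maximizing actions. Subdifferentiation commutes with expectation for integrable finite convex functions [4]. Thus $\mathbf 0\in\partial\Theta(\mathbf u^*)$ yields a randomized *optimal rule*, whose action $a^*$ satisfies
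$$\ell(\mathbf H,a^*)=0\ \text{ a.s.},\qquad\mathbb E\mathbf p^*=\mathbf 1. \tag{1}$$
So $\Theta^*$ is the MWSR optimum. Lemma 1(b) gives $p_k^*\le c_k/u_k^*$, and hence $u_k^*\le c_k$.

**Definition 1.** For $0<\kappa<1$, let $\mathcal P_\kappa$ be the set of admissible laws that have a minimizer with $u_k^*/c_k\ge\kappa$ for all $k$.

Every admissible law belongs to some $\mathcal P_\kappa$. On $\mathcal P_\kappa$ we have $p_k^*\le1/\kappa$.

Let $\mathbf H_1,\dots,\mathbf H_T$ be i.i.d. An online algorithm knows $T$ and chooses $a_t$ from $\mathbf H_1,\dots,\mathbf H_t$ and private randomness. It has *CDI* if it also knows the law. It meets *average budgets* if $\mathbb E\sum_t\mathbf p_t\le T\mathbf 1$, which is the constraint of [14]. It meets *hard budgets* if $\sum_t\mathbf p_t\le T\mathbf 1$ almost surely. With $\ell_t=\ell(\mathbf H_t,a_t)$, its regret is
$$\mathrm{Reg}_T=T\Theta^*-\mathbb E\sum_tf(\mathbf H_t,a_t)=\sum_t\mathbb E\ell_t+\mathbb E\Big\langle\mathbf u^*,\,T\mathbf 1-\sum_t\mathbf p_t\Big\rangle. \tag{2}$$

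**Theorem 1.** *Fix $K,M,N$, the weights, and $\kappa\in(0,1)$. Among algorithms that meet the budgets for every law in $\mathcal P_\kappa$, the limit*
$$\lim_{T\to\infty}\ \frac{\inf_{\text{algorithms}}\ \sup_{\mathcal P_\kappa}\ \mathrm{Reg}_T}{(1-\kappa)\,C\ln T}$$
*exists and has the following values.*

| | With CDI | Without CDI |
|---|---|---|
| Average budgets | $0$ | $1/2$ |
| Hard budgets | $1/2$ | $1$ |

The zero entry follows from (1) and (2). The other entries follow from Theorems 2 and 5.

## 3. LOWER BOUNDS ON THE REGRET

Section 3.1 proves the lower bounds in Theorem 1. Section 3.2 treats Gaussian fading, and Section 3.3 treats OAA.

### 3.1 An On–Off Network

Let all cross channels be zero. In slot $t$, let every direct channel be $\xi_t\sqrt{\gamma MN}\,\mathbf I$, where $\xi_t\sim\mathrm{Bernoulli}(q)$ is common to all links and subcarriers. With energy $x$, link $k$ earns at most $c_k\xi_t\ln(1+\gamma x)$, with equality for uniform allocation. Therefore
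$$\Theta^*=Cq\ln(1+\gamma/q),\qquad u_k^*=c_kv,\qquad v=(1/q+1/\gamma)^{-1}.$$

Fix an algorithm and a link $k$. Let $x_t$ be the energy that the link would use if $\xi_t=1$. It depends only on $\xi_1,\dots,\xi_{t-1}$ and the private randomness. Put $z_t=x_t-1/q$. Then
$$\mathrm{Reg}_T\ge\sum_kc_k\rho_k,\qquad\rho_k=-\sum_t\mathbb E\big[\xi_t\ln(1+vz_t)\big].$$

**Lemma 2.** *Under average budgets, $\rho_k\ge q\sum_{t\le T/2}\mathbb E\psi(vz_t)$. Under hard budgets,*
$$\rho_k\ge q\sum_{t\le T/2}\mathbb E\psi(vz_t)+\frac{(1-q)v^2}{2q^2}\ln T-O(1),$$
*uniformly for $q$ in a compact subset of $(0,1)$.*

*Proof.* An average budget gives $\sum_t\mathbb E[\xi_tz_t]\le0$. The first claim then follows from $-\ln(1+y)=\psi(y)-y$.

For the second claim, put $y_t=\xi_t/q-1$ and $\sigma^2=(1-q)/q$. Note that $\sigma^2$ is both the variance of $y_t$ and its value when $\xi_t=1$. Define
$$g_t=\frac{v\,\mathbb 1\{t>T/2\}}{q(T-t+2)}\le\frac12,\qquad Z_t=\prod_{\tau\le t}(1+g_\tau y_\tau).$$
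Then $Z_t$ is a positive martingale with mean one. The hard budget gives
$$\sum_t\mathbb E[Z_t\xi_tx_t]=\mathbb E\Big[Z_T\sum_t\xi_tx_t\Big]\le T .$$
Since $\mathbb E[Z_t\xi_t]=q(1+g_t\sigma^2)$, we obtain $\sum_t\mathbb E[Z_t\xi_tz_t]\le-\sigma^2\sum_tg_t$.

For $t\le T/2$ we have $Z_t=1$, and we use $-\ln(1+y)=\psi(y)-y$. For $t>T/2$, we use the tangent bound $-\ln(1+y)\ge-Z_ty-\psi(Z_t-1)$. This yields
$$\rho_k\ge q\sum_{t\le T/2}\mathbb E\psi(vz_t)+v\sigma^2\sum_tg_t-\sum_t\mathbb E[\xi_t\psi(Z_t-1)].$$

By independence,
$$\mathbb E[\xi_t\psi(Z_t-1)]=q\,\psi(g_t\sigma^2)+q\sum_{\tau<t}\mathbb E\psi(g_\tau y_\tau).$$
Also, $\mathbb E\psi(g_\tau y_\tau)=\frac12\sigma^2g_\tau^2+O(g_\tau^3)$. The last two sums in the bound on $\rho_k$ therefore contribute
$$\sum_t\Big[v\sigma^2g_t-\frac q2(T-t)\sigma^2g_t^2\Big]-O(1)=\frac{v^2\sigma^2}{2q}\ln T-O(1).\qquad\square$$

**Theorem 2.** *The lower limit of the ratio in Theorem 1 is at least the corresponding table entry.*

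*Proof.* Fix a small $\epsilon>0$. Take $\gamma=1/\epsilon$ and $q\in[\kappa+\epsilon,\kappa+2\epsilon]$. Then $q\ge v\ge q-\epsilon\ge\kappa$, so these laws lie in $\mathcal P_\kappa$. The hard-budget term of Lemma 2 equals
$$\tfrac12\big(1-\kappa-O_\kappa(\epsilon)\big)\ln T-O(1), \tag{3}$$
whether or not the algorithm knows $q$.

Now suppose that the algorithm has no CDI. Give $\theta=1/q$ a smooth prior on its interval, vanishing at the endpoints and with finite Fisher information $J$. Let $\hat\theta_t$ be the projection of $x_t$ onto this interval. Projection does not increase $\psi(v(x_t-\theta))$, so
$$q\,\psi(vz_t)\ge\tfrac12\big(1-O_\kappa(\epsilon)\big)\kappa^3(\hat\theta_t-\theta)^2 .$$

One observation has Fisher information $I(\theta)=q^3/(1-q)$. The van Trees inequality [11] states that any estimator based on $t-1$ observations has prior-averaged error
$$\mathbb E(\hat\theta_t-\theta)^2\ge\frac1{(t-1)\mathbb EI(\theta)+J}.$$
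Summing over $t\le T/2$, the prior average of $q\sum_{t\le T/2}\mathbb E\psi(vz_t)$ is also at least an expression of the form (3).

By Lemma 2, the two contributions add under hard budgets. Finally, sum over the links, bound the prior average by the supremum, and let $T\to\infty$ and then $\epsilon\to0$. □

### 3.2 Gaussian Fading

Logarithmic regret is also unavoidable under Rayleigh fading, with any interference levels and any correlation across subcarriers.

**Theorem 3.** *Let $\mathbf H$ be admissible and jointly Gaussian with mean zero. There is $b>0$, depending on the network and the law, such that every algorithm with hard budgets has $\mathrm{Reg}_T\ge b\ln T$, even with CDI.*

*Proof.* Put $F(z)=\mathbb E\varphi(\mathbf H,z\mathbf u^*)$ and $U=\langle\mathbf u^*,\mathbf 1\rangle$. Since $\varphi(\mathbf H,z\mathbf u^*)=\varphi(\mathbf H/\sqrt z,\mathbf u^*)$, differentiating the Gaussian density shows that $F$ is smooth. Optimality of $\mathbf u^*$ gives $F'(1)=-U$. Hence, for some $A>0$,
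$$F(z)\le F(1)-U(z-1)+A(z-1)^2,\qquad\tfrac14\le z\le2 .$$

Let $\mathcal E$ be the set of channels with $\varphi(\mathbf H,\mathbf u^*/4)=0$. Because $\ln\det(\mathbf I+\mathbf X)\le\mathrm{Tr}\,\mathbf X$ for $\mathbf X\succeq0$, this set contains a neighborhood of zero. So it has probability $q>0$.

Fix $0<\alpha\le q/4$ and write $r=T-t+1$. Set $Z_0=1$ and
$$g_t=\frac\alpha r\,\mathbb 1\{|Z_{t-1}-1|\le\tfrac12\},\qquad Z_t=Z_{t-1}+g_t\Big(1-\frac{\mathbb 1\{\mathbf H_t\in\mathcal E\}}q\Big).$$
This martingale stays in $[\frac14,\frac74]$ and satisfies $\mathbb E(Z_{t-1}-1)^2\le\alpha^2/(qr)$. Chebyshev's inequality then gives $\mathbb Eg_t\ge\alpha/(2r)$.

We have $f(\mathbf H_t,a_t)\le\varphi(\mathbf H_t,Z_t\mathbf u^*)+Z_t\langle\mathbf u^*,\mathbf p_t\rangle$. As in Lemma 2, the hard budgets bound the expected sum of the last terms by $TU$. On $\mathcal E$, the function $\varphi(\mathbf H,z\mathbf u^*)$ vanishes for all $z\ge\frac14$. Hence $\mathbb E\varphi(\mathbf H_t,Z_t\mathbf u^*)=\mathbb EF(Z_{t-1}+g_t)$, and
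$$\mathrm{Reg}_T\ge\sum_t\big[F(1)-\mathbb EF(Z_{t-1}+g_t)\big]\ge\sum_{r=1}^T\frac1r\Big(\frac{U\alpha}2-\frac{4A\alpha^2}q\Big).$$
A sufficiently small $\alpha$ completes the proof. □

### 3.3 A Polynomial Lower Bound for OAA

Take the on–off network with $K=M=N=w_1=1$. At price $u<\gamma$, the link demands energy $\xi_tx(u)$, where $x(u)=1/u-1/\gamma$. OAA updates
$$u_{t+1}=\big[u_t+\eta_t(\xi_tx(u_t)-1)\big]_{\underline u}^{\overline u}, \tag{4}$$
where the brackets denote projection. In [14] the lower end is zero, but the subproblem has no maximizer there. We therefore fix $0<\underline u<v<\overline u<\gamma$. To meet the hard budget, the link falls silent once a demand exceeds its remaining energy.

**Theorem 4.** *There is $b>0$, depending only on $q,\gamma,\underline u,\overline u$, such that for all large $T$ this algorithm has $\mathrm{Reg}_T\ge bT^{1/3}$. This holds for every starting price and every deterministic non-increasing step sequence, even if they are tuned to $T$ and the law.*

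*Proof.* All constants below depend only on the four parameters. Run (4) for all $T$ slots, ignoring the budget. Put $\Delta_t=u_t-v$, $V_t=\mathbb E\Delta_t^2$, and $Y=T-\sum_t\xi_tx(u_t)$.

A served on-slot has loss $\psi(v/u_t-1)=\Omega(\Delta_t^2)$, and a silent on-slot has a fixed positive loss. If $Y\ge0$, the unused energy is $Y$. If $Y<0$, there are $\Omega(|Y|)$ silent on-slots. By (2),
$$\mathrm{Reg}_T=\Omega\Big(\sum_tV_t+\mathbb E|Y|\Big).$$

There are positive constants $A$, $\alpha$, and $\eta_0\le1/A$ such that
$$V_{t+1}\ge(1-A\eta_t)V_t+\alpha\eta_t^2\qquad\text{whenever }\eta_t\le\eta_0. \tag{5}$$
To see this, condition on $u_t$. Near $v$ there is no projection, the mean step is $O(\eta_t|\Delta_t|)$, and its variance is $\Omega(\eta_t^2)$. Away from $v$, the value $\Delta_t^2$ is bounded below and changes by $O(\eta_t)$.

Let $\eta=T^{-2/3}$. By monotonicity of the steps, one of three cases occurs.

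*Case 1: $\eta_t>\eta_0$ for all $t\le T/4$.* Put $\delta=\min\{\eta_0/2,\,v-\underline u\}$. If $|\Delta_t|<\delta$ and $\xi_t=0$, then $|\Delta_{t+1}|\ge\delta$. Thus $V_t+V_{t+1}\ge(1-q)\delta^2$, and the regret is $\Omega(T)$.

*Case 2: $\eta\le\eta_t\le\eta_0$ for $T/4<t\le T/2$.* By (5), the quantity $(\alpha\eta/A-V_t)_+$ is multiplied by at most $1-A\eta$ in each of these slots. So $V_t=\Omega(\eta)$ in all but $O(T^{2/3})$ of them, and $\sum_tV_t=\Omega(T^{1/3})$.

*Case 3: $\eta_t<\eta$ for all $t>T/2$.* Consider the last $W=\lfloor\epsilon/\eta\rfloor$ slots. Changing one $\xi_t$ in this window from 0 to 1 adds $x(u_t)\ge x(\overline u)>0$ to the demand. It changes $u_{t+1}$ by $O(\eta)$. Each later update is $(1+O(\eta))$-Lipschitz, so the later demands change by $O(\epsilon)$ in total.

For a small constant $\epsilon$, this change therefore lowers $Y$ by an amount between two positive constants. The Doob martingale of $Y$ over the window then has bounded increments, with conditional variances bounded below. Its total increment $X$ satisfies $\mathbb EX^2=\Omega(W)$ and, by Azuma's inequality, $\mathbb EX^4=O(W^2)$. By Hölder's inequality,
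$$2\,\mathbb E|Y|\ge\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}=\Omega(T^{1/3}).\qquad\square$$

## 4. A MATCHING ONLINE ALGORITHM

Fix a law in $\mathcal P_\kappa$ and a parameter $L\ge2/\kappa$. The notation $O_L(\cdot)$ hides a factor that depends on $L$ alone. For a random vector $\mathbf x\in\mathbb R^K$, write $\|\mathbf x\|_c^2=\sum_kc_k\mathbb Ex_k^2$.

### 4.1 Main Idea

OAA uses one step size both to learn the prices and to balance the budgets, and Theorem 4 shows that these tasks conflict. We separate them. A *planner* first learns good rules. The network then replays these rules, and each link balances its own budget by rescaling its power.

---

**Algorithm 1** Plan, replay, and steer

Let $T_1=\lfloor T/(2L)\rfloor$ and $\mathcal I=\{t:T_1/2<t\le T_1\}$.

1. In each slot $t\le T_1$, the planner uses the past to choose a rule $\pi_t$ with energies in $[0,L]^K$. Play $\pi_t(\mathbf H_t)$.
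2. Each link computes $\hat S_k=\max\{1,\ |\mathcal I|^{-1}\sum_{t\in\mathcal I}p_{t,k}^2\}$.
3. In each slot $t>T_1$, draw a common $\tau$ uniformly from $\mathcal I$ and form the proposal $a=\pi_\tau(\mathbf H_t)$. Play $\mathbf sa$, with $\mathbf s$ given by Step 4.
4. (Steering.) Suppose that link $k$ has energy $B_k$ left for $r$ slots, including the current one. Put $e_k=B_k/r-1$. While $r\ge6L$ and $|e_k|\le1/(2L)$, use
$$s_k=1+p_ke_k/\hat S_k .$$
From the first slot in which either condition fails, use $s_k=1/(2L)$.

---

### 4.2 Two Planners

The *sample planner* puts $\mathbf H_1,\dots,\mathbf H_t$ in a uniformly random order and then solves the MWSR problem on this sample. That is, it maximizes $\sum_{i\le t}\mathbb Ef(\mathbf H_i,a_i)$ over randomized actions with $\mathbf p_i\in[0,L]^K$ and $\sum_i\mathbb E\mathbf p_i=t\mathbf 1$. Here the expectations are over the randomization only. It plays the action assigned to the current channel.

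**Lemma 3.** *For the sample planner, $\mathbb E\mathbf p_t=\mathbf 1$. For each $k$, the variables $p_{t,k}$ are uncorrelated across slots. Moreover,*
$$\mathbb E\ell_t\le\frac{(1-\kappa)C}{2t}+O_L(Ct^{-4/3}).$$

*Proof.* Condition on the unordered first $t$ channels and on all later channels and actions. The later actions depend on the first $t$ channels symmetrically, so $\mathbf H_t$ is still a uniform member of this sample. The conditional mean of $\mathbf p_t$ is therefore $\mathbf 1$, which proves the first two claims.

Since the total energy is fixed, the planner minimizes the total loss on its sample. By symmetry, $t\,\mathbb E\ell_t$ is at most the expected total loss of any feasible allocation.

To construct one, draw $a_1^*,\dots,a_t^*$ independently from the optimal rule (1), applied to the respective channels. Treat each link separately. Dropping the index $k$, put
$$S=\mathbb E(p^*)^2\in[1,1/\kappa],\qquad Y=t-\sum_ip_i^*,\qquad\Sigma=\sum_i(p_i^*)^2 .$$
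Call the link *typical* if $|Y|\le t^{2/3}$, $|\Sigma-tS|\le t^{2/3}$, and $t$ exceeds a sufficiently large $t_0(L)$.

For a typical link, scale sample $i$ by $s_i=1+p_i^*Y/\Sigma=1+O_L(t^{-1/3})$. The resulting energies are at most $L$ and sum to $t$. Also,
$$\sum_i\psi(s_i-1)\le\frac{Y^2}{2tS}\big(1+O_L(t^{-1/3})\big).$$
Since $\mathbb EY^2=t(S-1)$, the right side has mean at most $\frac12(1-\kappa)+O_L(t^{-1/3})$.

For an atypical link, scale every sample by $1/L$ and then discard energy so that each sample is charged exactly 1. Lemma 1(a) bounds the loss from scaling by a sum over the links, and discarding costs $u_k^*\le c_k$ per unit. So an atypical link contributes $O_L(c_kt)$. For $t>t_0(L)$, Hoeffding's inequality bounds the probability of being atypical by $4\exp(-2t^{1/3}/L^4)$. Summing over the links and dividing by $t$ completes the proof. □

The *OAA planner* plays an action that attains $\varphi(\mathbf H_t,\mathbf u_t)$. Starting from $u_{1,k}=c_k$, it updates
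$$u_{t+1,k}=\big[u_{t,k}+\eta_tc_k(p_{t,k}-1)\big]_{c_k/L}^{2c_k},\qquad\eta_t=\frac8{t+1}.$$
Its energies are at most $L$ by Lemma 1(b).

**Lemma 4.** *For the OAA planner, $\sum_{\tau\le t}\tau\,\mathbb E\ell_\tau\le4CL^2t$. For every interval $\mathcal J\subseteq\{1,\dots,t\}$, we have $\|\sum_{\tau\in\mathcal J}(\mathbf p_\tau-\mathbf 1)\|_c^2=O_L(Ct)$.*

*Proof.* Put $d_{t,k}=(u_{t,k}-u_k^*)/c_k\in[-2,2]$. Evaluate the Lagrangian at $\mathbf u_t$ on the optimal rule scaled by $s_k=1-d_{t,k}/4$. Lemma 1(a) gives
$$\Theta(\mathbf u_t)-\Theta^*\ge\sum_kc_k\big[d_{t,k}^2/4-\psi(-d_{t,k}/4)\big]\ge\frac18\sum_kc_kd_{t,k}^2 .$$
Conditionally on the past, the mean of $\langle\mathbf u_t-\mathbf u^*,\mathbf 1-\mathbf p_t\rangle$ equals the mean of $\ell_t$ plus $\Theta(\mathbf u_t)-\Theta^*$. With $V_t=\|\mathbf d_t\|_c^2$, it follows that
$$V_{t+1}\le V_t-2\eta_t(\mathbb E\ell_t+V_t/8)+\eta_t^2CL^2 .$$
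Multiplying by $t(t+1)$, we get
$$t(t+1)V_{t+1}+16t\,\mathbb E\ell_t\le(t-1)tV_t+64CL^2 .$$
Summation gives the first claim and $\|\mathbf d_t\|_c=O_L(\sqrt{C/t})$.

Next, write $\mathbf p_\tau-\mathbf 1=(\mathbf d_{\tau+1}-\mathbf d_\tau)/\eta_\tau+\mathbf b_\tau$. The term $b_{\tau,k}$ has magnitude at most $L$ and vanishes unless the projection acts. When it acts, $|d_{\tau+1,k}|\ge1/L$, because $2/L\le u_k^*/c_k\le1$. Hence $|b_{\tau,k}|\le L^2|d_{\tau+1,k}|$. Also,
$$\sum_{\tau=i}^j(\tau+1)(\mathbf d_{\tau+1}-\mathbf d_\tau)=(j+1)\mathbf d_{j+1}-i\,\mathbf d_i-\sum_{\tau=i}^j\mathbf d_\tau .$$
The triangle inequality for $\|\cdot\|_c$ now gives the second claim. □

### 4.3 Meeting the Budgets

We analyze Step 4 for one link and drop its index. Suppose that the link has $n$ slots and initial energy $B\in[n/2,2n]$. Its proposed energies are i.i.d. in $[0,L]$, with mean $\mu$ and second moment $S$. Let $\hat S\in[1,L^2]$ be fixed. Define
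$$\Gamma=\sum_t\psi(s_t-1)+(\text{energy left at the end}),$$
$$D=6L+n\big[(B/n-1)^2+(\mu-1)^2+(\hat S-S)^2\big].$$

**Lemma 5.** *The link never overspends, all its factors lie in $(0,\frac32]$, and*
$$\mathbb E\Gamma\le\tfrac12(1-1/\hat S)\ln n+O_L(D).$$

*Proof.* Index the slots by the number $r$ remaining.

*Feasibility.* A steering slot has $s\in[\frac12,\frac32]$, starts with energy in $[3r/4,5r/4]$, and spends at most $3L/2\le r/4$. So the remaining energy lies in $[r/2,2r]$ up to and including the slot in which steering stops. From there on, the link spends at most $r/2$. This proves feasibility. It also shows that the contribution to $\Gamma$ from any such slot onward is $O_L(r)$.

Put $\delta=\sqrt{D/n}$ and $\omega=\delta(1+\ln(n/D))$. We may assume that $\delta$, and hence $\omega$, is below a small constant depending on $L$. Otherwise $\Gamma=O_L(n)=O_L(D)$.

*The recursion.* In a steering slot, the link spends $x=p+p^2e_r/\hat S$. Let $\zeta_r$ be $x$ minus its conditional mean. With $\alpha=1-S/\hat S$ and $\beta=1-\mu$,
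$$e_{r-1}=\Big(1+\frac\alpha{r-1}\Big)e_r+\frac{\beta-\zeta_r}{r-1},\qquad|\alpha|,|\beta|,|e_n|\le\delta .$$
After steering stops, define $e_r$ by this recursion with $\zeta_r=0$. We consider only $r\ge D$. The solution is $e_r=\bar e_r+P_rX_r$, where
$$P_r=\prod_{j=r}^{n-1}\Big(1+\frac\alpha j\Big)=1+O(\omega),\qquad X_r=-\sum_{j=r}^{n-1}\frac{\zeta_{j+1}}{jP_j}.$$
The term $\bar e_r$ is deterministic, with $|\bar e_r|=O(\delta(1+\ln(n/r)))$. In particular, $|\bar e_r|=O(\omega)$ and $\sum_r\bar e_r^{\,2}=O(D)$.

The process $X_r$ is a martingale as $r$ decreases. By the maximal form of Azuma's inequality, for an absolute constant $b>0$,
$$\Pr\Big\{\max_{j\ge r}|X_j|\ge y\Big\}\le2\exp(-bry^2/L^2). \tag{6}$$

*The final slots.* Stopping at an index at least $r\ge D$ requires $\max_{j\ge r}|X_j|\ge1/(8L)$. Consider the first slot at which steering stops or $r<D$. By (6), its expected index is at most $D+O_L(1)$. The expected contribution from that slot onward, including unused energy, is therefore $O_L(D)$.

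*The steering slots.* By (6), $\mathbb E|X_r|^3=O_L(r^{-3/2})$. The conditional variance of $\zeta_r$ is at most $\sigma^2+O_L(|e_r|)$, where $\sigma^2=S-\mu^2$. Hence
$$\mathbb Ee_r^2\le\bar e_r^{\,2}+\frac{\sigma^2+O_L(\omega+r^{-1/2})}r .$$
The expected steering cost in slot $r$ is at most $\frac S{2\hat S^2}\mathbb Ee_r^2+O_L(\mathbb E|e_r|^3)$. Summing over $r\ge D$ gives at most
$$\Big(\frac{S\sigma^2}{2\hat S^2}+O_L(\omega)\Big)\big(1+\ln(n/D)\big)+O_L(D).$$
Finally, $S\sigma^2/\hat S^2=1-1/\hat S+O_L(\delta)$, and $\omega(1+\ln(n/D))=\delta(1+2\ln(1/\delta))^2=O(1)$. □

### 4.4 Regret and Optimality

**Theorem 5.** *Let $L\ge2/\kappa$, and let $T$ exceed a threshold depending only on $L$. The following hold for every law in $\mathcal P_\kappa$.*

*(a) The sample planner, run for all $T$ slots, uses no CDI and meets average budgets. Its regret is at most $\frac12(1-\kappa)C\ln T+O_L(C)$.*

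*(b) With CDI, steering the optimal rule meets hard budgets. Its regret is at most $\frac12(1-\kappa)C\ln T+O_L(C)$.*

*(c) Algorithm 1 uses no CDI and meets hard budgets. With the sample planner, its regret is at most*
$$(1-\kappa)C\ln T+O_L\big(C\sqrt{\ln T}\big).$$
*With the OAA planner, its regret is $O_L(C\ln T)$.*

*Proof.* Part (a) follows from Lemma 3 and (2).

For (b), apply Step 4 from the first slot with $\hat S_k=\mathbb E(p_k^*)^2\in[1,1/\kappa]$. By (2), Lemma 1(a), and $u_k^*\le c_k$, the regret is at most $\sum_kc_k\mathbb E\Gamma_k$. Now apply Lemma 5 with $D=6L$.

For (c), put $n=T-T_1$. Step 1 spends at most $T/2$ per link, so the remaining energies $\mathbf B$ lie in $[n/2,2n]^K$. Conditionally on Step 1, the proposals are i.i.d. Let $\boldsymbol\mu$ and $\mathbf S$ be the conditional first and second moments of their energies. Lemma 5 applies conditionally to each link and gives feasibility.

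By Lemmas 3 and 4, both planners satisfy
$$\sum_{t\in\mathcal I}\mathbb E\ell_t=O_L(C),\qquad\|\mathbf B/n-\mathbf 1\|_c^2+\|\bar{\mathbf p}-\mathbf 1\|_c^2=O_L(C/T), \tag{7}$$
where $\bar{\mathbf p}$ is the average energy over $\mathcal I$.

The numbers $\mu_k$ and $S_k$ are the averages over $t\in\mathcal I$ of the conditional means of $p_{t,k}$ and $p_{t,k}^2$ given the past. They differ from the empirical averages by averages of bounded martingale differences, whose mean squares are $O_L(1/T)$. Taking the maximum with 1 in Step 2 adds an error of at most $(1-S_k)_+\le2|1-\mu_k|$. Together with (7), this gives $\sum_kc_k\mathbb ED_k=O_L(C)$.

Next, $p^2\le p/\kappa+L(p-1/\kappa)_+$ on $[0,L]$. Therefore
$$1-\frac1{\hat S_k}\le1-\kappa+\Big(\hat S_k-\frac1\kappa\Big)_+\le1-\kappa+L|\bar p_k-1|+\frac L{|\mathcal I|}\sum_{t\in\mathcal I}\Big(p_{t,k}-\frac1\kappa\Big)_+ .$$
Lemma 1(b) gives $\sum_kc_k(p_{t,k}-1/\kappa)_+^2=O_L(\ell_t)$. By (7) and the Cauchy–Schwarz inequality,
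$$\sum_kc_k\mathbb E(1-1/\hat S_k)\le(1-\kappa)C+O_L(C/\sqrt T).$$
Lemma 5 now yields $\sum_kc_k\mathbb E\Gamma_k\le\frac12(1-\kappa)C\ln T+O_L(C)$.

The proposals have total expected loss $\frac n{|\mathcal I|}\sum_{t\in\mathcal I}\mathbb E\ell_t=O_L(C)$. By (2) and Lemma 1(a),
$$\mathrm{Reg}_T\le\sum_{t\le T_1}\mathbb E\ell_t+O_L(C/\epsilon)+(1+4\epsilon)\sum_kc_k\mathbb E\Gamma_k .$$
Take $\epsilon=(\ln T)^{-1/2}$. For the sample planner, the first sum is at most $\frac12(1-\kappa)C\ln T+O_L(C)$ by Lemma 3. For the OAA planner, Lemma 4 bounds each dyadic block of this sum by $O_L(C)$. □

This completes the proof of Theorem 1. We note three consequences.

First, $\kappa$ need not be known. The constants in Theorem 5 depend only on $L$, so we may let $L$ grow sufficiently slowly with $T$. Algorithm 1 with the sample planner then satisfies $\limsup_T\mathrm{Reg}_T/\ln T<C$ for every admissible law.

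Second, the hard-budget constants are unchanged if the benchmark is the best allocation in hindsight. Its expected value is at most $T\Theta^*$ by (2). It is at least $T\Theta^*-O_L(C)$ by the allocation constructed in Lemma 3.

Third, Algorithm 1 with the OAA planner solves the same $M$ subproblems per slot as OAA. Apart from the shared index $\tau$, each link's additional work uses only its own prices and energies.

## 5. RELATED WORK

The model and OAA are from [14]. Ribeiro [18] proved asymptotic feasibility and near-optimality of stochastic dual methods for non-convex wireless problems. Negi and Cioffi [17] studied causal power allocation over a finite horizon for one link with known statistics.

The closest results are in online resource allocation. For general rewards, Balseiro et al. [2] obtain $O(\sqrt T)$ regret by dual mirror descent. With a known distribution, logarithmic bounds appear in [15, 12], and [1] derives them from conditions that include a quadratic lower envelope for the perturbation function. With an unknown distribution, logarithmic bounds are known for linear programs [5] and concave rewards [16] under smoothness and growth assumptions, along with lower bounds of the same order. For linear rewards, some restriction is necessary, since certain distributions force polynomial regret [3].

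Here the rewards are non-concave, and Lemma 1 replaces the regularity assumptions. To our knowledge, neither logarithmic regret without CDI for every admissible law nor the constants in Theorem 1 were known.

Several of our ingredients have precedents. Solving the problem on the observed sample and following the solution for the newest item is due to Kesselheim et al. [13]. Spreading a budget error over the remaining slots is the self-adjusting control of Jasin [12]. Gao et al. [10] identified a conflict between learning and decision-making for first-order dual methods in online linear programming, and they also separate the two tasks. The martingale prices of Section 3 are an instance of information-relaxation duality [6].

The convexity behind Lemma 1 is close to the convexity of mutual information in the noise covariance [9] and to the weighted MMSE representation of rates [19]. Related lower bounds on scalar rates are studied in [7]. Dey and Xu [8] use smoothness of non-convex problems to reduce off-line duality gaps.

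## 6. CONCLUSION

We determined how closely an online algorithm can approach the off-line MWSR optimum under i.i.d. fading. On $\mathcal P_\kappa$, lack of CDI and hard budgets each cost $\frac12(1-\kappa)C\ln T$ to leading order, and the costs add. Under hard budgets, the polynomial regret of OAA can be reduced to logarithmic regret, and this order cannot be improved even for Rayleigh fading with CDI. Our lower-order terms are not uniform as $\kappa\to0$. We leave open whether they can be made uniform, and whether a first-order planner attains the optimal constant.
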